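\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algpseudocode}
\usepackage{enumerate}
\newsiamremark{remark}{Remark}
\newsiamremark{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\title{Hessenberg reduction of rank-structured Hermitian plus low rank matrices in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unitary reduction to Hessenberg form, with a prescribed starting vector, of an $n\times n$ matrix $F+UV^*$. Here $U$ and $V$ have $k$ columns, and $F$ is Hermitian with off-diagonal blocks of rank at most $k$, given in factored form. Methods based on plane rotations take quadratic time for this task. We show that $n\,(k\log(n/\varepsilon))^{\bigO(1)}$ bit operations and parallel depth $(k\log(n/\varepsilon))^{\bigO(1)}$ suffice for accuracy $\varepsilon$. If the eigenvalues are polynomially separated and conditioned, and the starting vector has inverse polynomial components along all eigenvectors, the algorithm is deterministic and has a small forward error. For arbitrary data, a randomized version is stable in the mixed forward--backward sense, with structured perturbations. Two consequences are obtained at nearly linear cost. The first is the outcome of $n$ QR sweeps on a well-conditioned colleague matrix, for shifts given in advance and not too close to the roots. The second is the Jacobi matrix of a discrete measure with polynomially separated nodes, even if the weights are exponentially graded. The working precision is polylogarithmic for fixed $k$.
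\end{abstract}

\section{Introduction}

Much of the QR algorithm \cite{francis} consists of instances of one operation: given a matrix $A$ and a vector, find a unitary $Q$, with first column parallel to that vector, such that $Q^*AQ$ is upper Hessenberg. The preliminary reduction is of this kind. So is a sequence of sweeps with shifts $\sigma_1,\dots,\sigma_m$, for which the vector is $(A-\sigma_1I)\cdots(A-\sigma_mI)e_1$. So is the last stage of aggressive early deflation (AED) \cite{bbm}, for which the vector is the spike.

If $A$ is Hermitian plus rank one, as is the colleague matrix of a polynomial in the Chebyshev basis, each of its Hessenberg forms is described by $\bigO(n)$ numbers. Eidelman, Gemignani and Gohberg \cite{egg} used this to perform a sweep in linear time. Casulli and Robol \cite{cr} added a structured AED, observed that many bulges can be chased concurrently, and bounded the backward error by a computable growth factor. Serkh and Rokhlin \cite{sr} later gave an explicit iteration whose error bound has no such factor. Quadratic algorithms for the Hessenberg reduction of quasiseparable matrices and of diagonal plus low rank matrices are given in \cite{egg2,br,gr}.

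In all these cases the input and the output have linear size, but the work is quadratic. With the pipeline of \cite{cr}, $n$ sweeps apply about $n^2$ rotations in $\Theta(n)$ consecutive stages, and the AED of that paper removes a spike of length $j$ with $j(j-1)/2$ rotations. Even for real diagonal $A$, when the task is to reconstruct a Jacobi matrix from its spectral data, the standard stable methods are quadratic \cite{bg,gh}.

Faster methods are known for related problems. A symmetric tridiagonal matrix can be diagonalized in nearly linear time by divide and conquer \cite{cuppen,ge}, which gives fast orthogonal polynomial transforms once the recurrence coefficients are available \cite{tygert}. The roots of a well-conditioned polynomial can be found with a nearly linear number of bit operations \cite{moroz}. In the opposite direction, from spectral data to recurrence coefficients, the fast Euclidean algorithm \cite{bgy} needs few arithmetic operations, but it works with monomial coefficients, which can be exponentially ill-conditioned. A single tridiagonal sweep can be arranged in logarithmic depth by solving linear recurrences in parallel \cite{sk}, a technique that is unstable in general \cite{mathias}. We know of no earlier algorithm of subquadratic bit complexity for the Hessenberg reduction, even for real diagonal $A$.

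\subsection{Main contributions}

We give an algorithm of nearly linear bit complexity and polylogarithmic depth. It applies to $A=F+UV^*$, where $UV^*$ has low rank and $F$ is Hermitian with low rank off-diagonal blocks. Theorem~\ref{thm:forward} bounds the forward error, at a cost polylogarithmic in the conditioning of the data. Theorem~\ref{thm:mixed} removes the assumptions on conditioning, at the price of randomization and of a small structured backward error. Section~\ref{sec:appl} treats QR sweeps with prescribed shifts, AED, and Jacobi matrices.

The algorithm recursively halves a Krylov sequence in the eigenvector basis. Each halving needs a set of eigenvalues on which weighted polynomial interpolation is well-conditioned. Such sets exist by the maximal volume principle \cite{gt}, and the main difficulty is to find one quickly. We obtain it by rounding the solution of a smoothed equilibrium problem for the logarithmic potential. A maximum principle shows that polylogarithmically many Newton steps solve that problem.

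Several ingredients have precedents. Constrained equilibrium measures describe the asymptotics of discrete orthogonal polynomials and of Ritz values \cite{rakhmanov,kuijlaars}. Subspaces are represented as graphs of bounded matrices in \cite{mp}, and orderings of the eigenvalues provide coordinates for tridiagonal matrices in \cite{lst}. The analysis of Newton's method through the inequality $|f''|\le f'$ follows \cite{bach,cmtv}.

The results are asymptotic. The exponents of the logarithms are large, the precision exceeds the requested accuracy by a polylogarithmic factor, and we report no experiments. Moreover, the algorithm starts by computing the eigenvalues. It shows that QR iterates can be obtained without performing the sweeps, but it does not make the QR iteration a faster rootfinder.

\subsection{Notation}

The symbol $\norm{\cdot}$ stands for the Euclidean or spectral norm. The parameter $K$ is an upper bound for the dimension $n$, the rank $k$, the number of shifts $m$, the condition numbers and the inverse accuracy. It is assumed to exceed a large absolute constant, and
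\[
\ell:=k\log K .
\]
We silently replace $K$ by a fixed power of itself, or rescale the data by a constant, when needed. A task of size $N$ is done \emph{fast} if it takes $N\ell^{\bigO(1)}$ bit operations on a random access machine, arranged in $\ell^{\bigO(1)}$ parallel steps. Sorting and prefix sums are fast.

We compute with $t$ binary places, where $t$ is a sufficiently large fixed power of $\ell$; some subroutines use $t^{\bigO(1)}$ places. Inputs are read to the precision needed. A quantity is \emph{moderate} if it is at most $2^{\ell^{\bigO(1)}}$, with an exponent that does not depend on the choice of $t$. It is \emph{negligible} if it is at most $2^{-t}$ times a moderate number. A product of $\bigO(\log n)$ factors with a common moderate bound is moderate.

Fix a balanced binary tree of intervals of an ordered index set. A matrix is in \emph{HODLR format of rank $r$} if its diagonal is stored explicitly and each block coupling two sibling intervals is stored as a product with inner dimension at most $r$ \cite{hackbusch}. Rows and columns may be indexed by subsets of the index set. In that case we keep the same tree and omit the empty blocks.

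\section{Structured Hessenberg reduction}\label{sec:red}

\begin{assumption}\label{ass:data}
We are given $A=F+UV^*\in\C^{n\times n}$ and $b\in\C^n$, where $U,V\in\C^{n\times k}$ and $\norm{F},\norm{U},\norm{V},\norm{b}\le1$. The matrix $F$ is Hermitian, and is given in HODLR format of rank $k$ with factors of norm $\bigO(1)$.
\end{assumption}

This includes diagonal and banded $F$. With $k=2$ it also includes every Hessenberg Hermitian-plus-rank-one matrix in the format of \cite{egg,cr}, after scaling.

Suppose that $H=Q^*AQ$ is upper Hessenberg, and let $\tilde U=Q^*U$, $\tilde V=Q^*V$. Since $H-H^*=\tilde U\tilde V^*-\tilde V\tilde U^*$, we have
\begin{equation}\label{eq:upper}
H_{ij}=(\tilde U\tilde V^*-\tilde V\tilde U^*)_{ij},\qquad j>i+1,
\end{equation}
and the same identity expresses the superdiagonal through the subdiagonal. The diagonal and subdiagonal of $H$, together with $\tilde U$ and $\tilde V$, are the \emph{generators} of $H$.

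\begin{definition}
The pair $(A,b)$ is \emph{$K$-regular} if the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ and their spectral projectors $P_i$ satisfy
\[
|\lambda_i-\lambda_j|\ge K^{-1}\quad(i\ne j),\qquad \norm{P_i}\le K,\qquad \norm{P_ib}\ge K^{-1}.
\]
\end{definition}

In the rest of this section $(A,b)$ is $K$-regular, and $\Lambda$ is the spectrum of $A$. Then
\begin{equation}\label{eq:res}
\norm{(zI-A)^{-1}}\le K^2/\dist(z,\Lambda).
\end{equation}
By contour integration, a perturbation $E$ with $\norm{E}\le K^{-5}$ changes each $\lambda_i$ and $P_i$ by at most $K^{\bigO(1)}\norm{E}$. The eigenvector matrix $X:=[P_1b,\dots,P_nb]$ satisfies $\norm{X},\norm{X^{-1}}\le K^3$, because the $i$th row of $X^{-1}$ has norm $\norm{P_i}/\norm{P_ib}$.

We consider starting vectors $Xc$, where no entry of $c$ vanishes. The choice $c_i=1$ gives $b$, and $c_i=q(\lambda_i)$ gives $q(A)b$. The entries of $c$ may differ by exponentially large factors, so only their logarithms are stored. Imaginary parts of logarithms are understood modulo $2\pi$.

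\subsection{Splitting the Krylov sequence}

A \emph{subproblem} $(S,c,M)$ consists of a set $S\subseteq\{1,\dots,n\}$, a vector $c\in\C^S$ without zero entries, and a positive definite matrix $M$ indexed by $S$. Its Krylov spaces are
\[
\mathcal K_j(S,c):=\{(c_i\pi(\lambda_i))_{i\in S}:\ \pi\text{ a polynomial of degree less than }j\}.
\]
A \emph{solution} is a square matrix $R$ with $R^*R=M$ that maps $\mathcal K_j(S,c)$ onto the span of $e_1,\dots,e_j$ for every $j\le|S|$. If $R$ solves $(\{1,\dots,n\},c,M)$ with $M=X^*X$, then
\begin{equation}\label{eq:Q}
Q^*:=RX^{-1}=RM^{-1}X^*
\end{equation}
is unitary. The first $j$ columns of $Q$ span the $j$th Krylov space of $A$ and $Xc$, so $Q^*AQ$ is the required Hessenberg form.

\begin{lemma}\label{lem:split}
Partition $S$ into nonempty sets $S_1,S_2$, let $\omega(z)=\prod_{j\in S_1}(z-\lambda_j)$, and define
\begin{equation}\label{eq:C}
C_{ij}=\frac{c_i\,\omega(\lambda_i)}{c_j\,\omega'(\lambda_j)}\,\frac1{\lambda_i-\lambda_j}\quad(i\in S_2,\ j\in S_1),\qquad
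Z=\begin{bmatrix}I\\ C\end{bmatrix},\qquad Y=\begin{bmatrix}-C&I\end{bmatrix}.
\end{equation}
Let $R_1$ solve $(S_1,(c_i)_{i\in S_1},M_1)$ and let $R_2$ solve $(S_2,(c_i\omega(\lambda_i))_{i\in S_2},M_2)$, where
\begin{equation}\label{eq:M}
M_1=Z^*MZ,\qquad M_2=(YM^{-1}Y^*)^{-1}.
\end{equation}
Then $(S,c,M)$ is solved by
\begin{equation}\label{eq:R}
R=\begin{bmatrix}R_1M_1^{-1}Z^*M\\ R_2Y\end{bmatrix}.
\end{equation}
Moreover, $\norm{M_i^{\pm1}}\le(1+\norm{C})^2\norm{M^{\pm1}}$ for $i=1,2$.
\end{lemma}

\begin{proof}
Since $YZ=0$, the ranges of $M^{1/2}Z$ and $M^{-1/2}Y^*$ are orthogonal complements. Adding the two orthogonal projectors gives
\[
MZM_1^{-1}Z^*M+Y^*M_2Y=M,
\]
that is, $R^*R=M$.

Let $p=|S_1|$. For $j\le p$, Lagrange interpolation shows that $Z$ maps the $j$th Krylov space of the first subproblem onto $\mathcal K_j(S,c)$. Also, $RZx$ consists of $R_1x$ followed by zeros. This settles the case $j\le p$. For $j>p$, write $\pi=\omega\pi_1+\pi_0$ with $\deg\pi_0<p$ and $\deg\pi_1<j-p$. Then $Y$ maps $(c_i\pi(\lambda_i))_{i\in S}$ to $(c_i\omega(\lambda_i)\pi_1(\lambda_i))_{i\in S_2}$, which $R_2$ maps into the first $j-p$ coordinates.

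The last claim holds because the singular values of $Z$ and $Y$ lie in $[1,1+\norm{C}]$.
\end{proof}

We call the elements of $S_1$ \emph{pivots}. Algorithm~\ref{alg:red} applies the lemma recursively. To make it fast we need a compressed representation of the matrices, and a balanced choice of pivots for which $\norm{C}$ is moderate.

\begin{algorithm}
\caption{Recursive solution of a subproblem}\label{alg:red}
\begin{algorithmic}[1]
\Procedure{reduce}{$S,\log c,M$}
\State \textbf{if} $|S|=1$ \textbf{then return} $\sqrt M$
\State choose $S_1,S_2$ by Proposition~\ref{prop:pivots}, with $\varphi_i=\log|c_i|$
\State form $C,M_1,M_2$ by \eqref{eq:C} and \eqref{eq:M}, in HODLR format
\State solve the two subproblems of Lemma~\ref{lem:split} concurrently
\State \textbf{return} $R$ in the factored form \eqref{eq:R}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Structure preservation}

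Cauchy matrices with arbitrary complex nodes need not have off-diagonal blocks of low numerical rank. Here they do, because few eigenvalues can be far from the real axis, at any scale. Consider
\[
g(z):=\frac{\det(zI-A)}{\det(zI-F)}=\det\big(I-V^*(zI-F)^{-1}U\big).
\]
Its reciprocal is $\det(I+V^*(zI-A)^{-1}U)$, so \eqref{eq:res} yields
\begin{equation}\label{eq:g}
\big(1+K^2/\dist(z,\Lambda)\big)^{-k}\le|g(z)|\le\big(1+1/|\im z|\big)^k .
\end{equation}

\begin{lemma}\label{lem:geom}
For every real $x$,
\[
\sum_{j=1}^n\frac{|\im\lambda_j|}{|\lambda_j-x|+K^{-2}}=\bigO(\ell^3).
\]
\end{lemma}

\begin{proof}
Let $h=|\im z_0|\ge K^{-3}$. Since the eigenvalues are separated, there is a point $z_1$ with $|z_1-z_0|\le h/16$ and $\dist(z_1,\Lambda)\ge K^{-4}$. Apply Jensen's formula to $g$ on the discs of radii $h/4$ and $h/2$ about $z_1$. By \eqref{eq:g}, only $\bigO(\ell)$ eigenvalues lie within $h/8$ of $z_0$.

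Now cover the part of $\{h\le|\im z|\le2h\}$ with $|\re z|\le2$ by squares of side $h$. Each contains $\bigO(\ell)$ eigenvalues, and the $j$th square in order of distance from $x$ contributes $\bigO(\ell/j)$ to the sum. This region therefore contributes $\bigO(\ell\log K)$. There are $\bigO(\log K)$ dyadic values of $h$ to consider. The eigenvalues with $|\im\lambda_j|\le K^{-3}$ contribute at most $n/K\le1$.
\end{proof}

In Section~\ref{sec:eig} we replace $F$ by a real diagonal matrix $\dg(\xi_j)$ and compute approximate eigenvalues $z_i$ such that
\begin{equation}\label{eq:points}
|\xi_j-\xi_l|\ge2^{-t}\ \ (j\ne l),\qquad |\im z_i|\ge2^{-t},\qquad |z_i-\lambda_i|\le K^{\bigO(1)}2^{-t}.
\end{equation}
Our index set consists of these $2n$ points, sorted by real part. A \emph{cut} divides it into an initial and a final segment. A matrix is \emph{$r$-compressible} if, for every cut, both off-diagonal blocks are at negligible distance from matrices of rank at most $r$.

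\begin{lemma}\label{lem:kernel}
Let $z,w$ range over the points in \eqref{eq:points}. The matrices with zero diagonal and off-diagonal entries $1/(w-z)$ and $\log(w-z)$, for a suitable choice of branches, are $r_0$-compressible with $r_0=\bigO(t^2+\ell^3)$. HODLR approximations of rank $r_0$ and error $2^{-t}$ can be computed fast. The same holds with any fixed multiple of $t$ in place of $t$.
\end{lemma}

\begin{proof}
Let the line $\re z=x$ separate the two sides of a cut. Call a point exceptional if $|z-x|\le2^{-t}$ or $|\re z-x|\le|\im z|$. By Lemma~\ref{lem:geom} and the separation of the points, there are $\bigO(\ell^3)$ exceptional points. Their rows and columns are stored explicitly.

For any other $z$ on the left and $w$ on the right, $\zeta=w-z$ satisfies $|\arg\zeta|\le\pi/4$ and $2^{-t}\le|\zeta|\le6$. We use
\[
\frac1\zeta=\int_{\mathbb R}e^{s}\exp(-e^s\zeta)\,ds,\qquad
\log\zeta=\int_{\mathbb R}\big(\exp(-e^s)-\exp(-e^s\zeta)\big)\,ds .
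\]
In the strip $|\im s|\le\pi/8$ both integrands are analytic, and their $L^1$ norms on horizontal lines are $2^{\bigO(t)}$. The trapezoidal rule with step $\Theta(1/t)$, truncated to $|s|=\bigO(t)$, thus has error at most $2^{-2t}$ and $\bigO(t^2)$ terms \cite[Theorem~5.1]{tw}. Each term has rank one, since
\[
\exp(-e^s\zeta)=\exp(-e^s(w-x))\exp(-e^s(x-z)).
\]
For the transposed block, change the sign or add $\mathrm i\pi$. Every block of the HODLR partition lies within an off-diagonal block of a cut, so these formulas give its factors.
\end{proof}

Orthogonalizing the factors, with $\bigO(t)$ places, makes their norms no larger than the norm of the block plus a constant. We always do so. Compressibility propagates through the block identities
\begin{equation}\label{eq:ranks}
(BB')_{12}=B_{11}B'_{12}+B_{12}B'_{22},\qquad (M^{-1})_{12}=-M_{11}^{-1}M_{12}(M^{-1})_{22}.
\end{equation}
Thus ranks add in a product of matrices of moderate norm. They are unchanged by the inversion of a positive definite $M$ with moderate $\norm{M^{\pm1}}$. The operations themselves are standard \cite{hackbusch,ad}; we record the crude error bound that we need.

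\begin{lemma}\label{lem:hodlr}
Consider HODLR matrices of rank $\ell^{\bigO(1)}$ whose stored factors and diagonal entries are moderate. Their submatrices, sums, products and products with vectors can be computed fast. So can inverses of moderate norm. Each operation amplifies negligible errors in the operands by a moderate factor, and adds a negligible error. If the exact result is $r$-compressible, the output can be given rank $r$.
\end{lemma}

\begin{proof}
Submatrices, sums and products with vectors are immediate. In a product of two matrices of rank $r$, the off-diagonal blocks are obtained from \eqref{eq:ranks} by $\bigO(r)$ products with vectors. Each diagonal block is a product of diagonal blocks, computed recursively, plus a term of rank $r$. The result has rank $\bigO(r\log n)$.

Since $B^{-1}=(B^*B)^{-1}B^*$, it suffices to invert a positive definite $M$. Write $M=M_0+EE'$, where $M_0$ consists of the two diagonal blocks and $E$ has $2r$ columns. Invert the two blocks concurrently, and apply the Woodbury formula. We have $\norm{M_0^{-1}}\le\norm{M^{-1}}$ and
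\[
(I+E'M_0^{-1}E)^{-1}=I-E'M^{-1}E .
\]
All intermediate matrices therefore have a common moderate bound. Each of the $\bigO(\log n)$ levels multiplies the error by a moderate factor and adds $2r$ to the rank.

Finally, truncate each block by QR factorizations of its factors and an SVD of order $\ell^{\bigO(1)}$. By Weyl's inequality, the discarded part is bounded by the previous error plus the $(r+1)$st singular value of the exact block.
\end{proof}

\subsection{Choice of the pivots}\label{sec:pivots}

Let $N=|S|$ and $\varphi_i=\log|c_i|$, and suppose that $|\varphi_i|\le K^3$. Put
\begin{equation}\label{eq:rho}
\rho_i:=\varphi_i+\sum_{j\in S_1\setminus\{i\}}\log|\lambda_i-\lambda_j|,\qquad i\in S .
\end{equation}
Then $|C_{ij}|\le Ke^{\rho_i-\rho_j}$. We therefore want the values of $\rho$ on $S_2$ not to exceed those on $S_1$ by much. We first allow fractional sets. Define real matrices indexed by $S$,
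\[
G^0_{ij}:=-\log\max\{|\lambda_i-\lambda_j|,K^{-4}\},\qquad G_{ij}:=G^0_{ij}+\Gamma,\qquad \Gamma:=K^5 .
\]

\begin{lemma}\label{lem:max}
Let $\tau\ge1$, and let $\Delta$ be diagonal with entries in $[0,1]$. Then $\tau I+G\Delta$ is invertible, and
$\norm{(\tau I+G\Delta)^{-1}}_\infty\le3/\tau$.
\end{lemma}

\begin{proof}
Let $(\tau I+G\Delta)x=y$ with $x$ real, and put $\nu=\Delta x$. The function
\[
u(z)=\sum_{j\in S}\nu_j\big(\Gamma-\log\max\{|z-\lambda_j|,K^{-4}\}\big)
\]
satisfies $u(\lambda_i)=y_i-\tau x_i$. It is subharmonic away from the circles $|z-\lambda_j|=K^{-4}$ with $\nu_j>0$. Its maximum on $|z|\le e^\Gamma$ is thus attained on one of these circles or on the outer boundary.

If $\nu_j>0$, then $x_j>0$ and $u(\lambda_j)\le\norm{y}_\infty$. On the corresponding circle, $u$ differs from $u(\lambda_j)$ by at most $2K^{-3}\norm{\nu}_1$. On the outer boundary, $|u|\le K^{-3}\norm{\nu}_1$. Repeating the argument for $-x$, we obtain
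\[
\norm{y-\tau x}_\infty\le\norm{y}_\infty+2K^{-2}\norm{x}_\infty .
\]
Hence $\tau\norm{x}_\infty\le3\norm{y}_\infty$.
\end{proof}

Let $f(s)=1/(1+e^{-s})$, applied entrywise to vectors, and consider
\[
\Phi_\tau(s):=\tau s+Gf(s)-\varphi-\tfrac12\Gamma N\mathbf 1,\qquad s\in\mathbb R^S .
\]
The equation $\Phi_\tau(s)=0$ describes charges $f(s_i)\in(0,1)$ in equilibrium in the field $\varphi$ at temperature $\tau$. The terms containing $\Gamma$ keep the total charge near $N/2$. Since $f$ is bounded, Brouwer's theorem gives a solution $s(\tau)$. Taking divided differences of $f$ as the entries of $\Delta$ in Lemma~\ref{lem:max}, we get
\begin{equation}\label{eq:apost}
\tau\norm{s-s(\tau)}_\infty\le3\norm{\Phi_\tau(s)}_\infty\qquad\text{for all $s$ and all $\tau\ge1$}.
\end{equation}
In particular, the solution is unique.

\begin{lemma}\label{lem:newton}
The vector $s(1)$ can be computed fast, with error at most $K^{-10}$ in each entry, by $\bigO(\log^2K)$ Newton steps.
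\end{lemma}

\begin{proof}
We first analyze one step. Let $x=s(\tau)-s$ with $\norm{x}_\infty\le1$, and let $\Delta=\dg(f'(s_i))$ and $J=\tau I+G\Delta$. Since $|f''|\le f'$, we can write
\[
f(s+x)-f(s)-\Delta x=\Delta y,\qquad |y_i|\le e^{|x_i|}-1-|x_i|\le x_i^2 .
\]
The Newton iterate $s^+=s-J^{-1}\Phi_\tau(s)$ satisfies
$s^+-s(\tau)=J^{-1}G\Delta y=y-\tau J^{-1}y$.
By Lemma~\ref{lem:max},
\begin{equation}\label{eq:quad}
\norm{s^+-s(\tau)}_\infty\le4\norm{s-s(\tau)}_\infty^2 .
\end{equation}

Next we lower the temperature. Put $B=8\log K$, and let $\tau=(1+h)\tau'$ with $\tau'\ge1$ and $0<h\le1/(200B)$. Write $s=s(\tau)$. Define $\tilde s_i=s_i$ if $|s_i|\le B$, and $\tilde s_i=(1+h)s_i$ otherwise. Then
\[
\Phi_{\tau'}(\tilde s)=(\tau'\tilde s-\tau s)+G\big(f(\tilde s)-f(s)\big).
\]
The first term has entries of modulus at most $\tau'hB$. Those of the second are at most $\norm{G}_\infty e^{-B}\le2K^{-2}$. By \eqref{eq:apost} and $\norm{\tilde s-(1+h)s}_\infty\le hB$,
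\[
\norm{(1+h)s(\tau)-s(\tau')}_\infty\le4hB+6K^{-2}.
\]
Consequently, if $\hat s$ is within $1/50$ of $s(\tau)$, then $(1+h)\hat s$ is within $1/20$ of $s(\tau')$. By \eqref{eq:quad}, one Newton step, carried out with error at most $1/100$, restores the bound $1/50$.

For $\tau=K^7$, \eqref{eq:apost} shows that $\hat s=0$ is an admissible start. We reach $\tau=1$ after $\bigO(\log^2K)$ steps, and $\bigO(\log K)$ further steps give the required accuracy. The matrix $G$ is available in HODLR format by Lemma~\ref{lem:kernel}, and $\norm{J^{\pm1}}\le K^{\bigO(1)}$. By Lemma~\ref{lem:hodlr}, each step is fast and has negligible error.
\end{proof}

\begin{proposition}\label{prop:pivots}
Let $N\ge2$ and $|\varphi_i|\le K^3$, and let $\varphi$ be known with negligible error. One can find fast a partition of $S$ into nonempty sets $S_1,S_2$ such that
\[
\max_{i\in S_2}\rho_i\le\min_{j\in S_1}\rho_j+\bigO(\ell^4).
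\]
If $N\ge8$, both sets have at most $3N/4$ elements.
\end{proposition}

\begin{proof}
For $N<8$, take a single pivot at which the computed $\varphi$ is largest. Otherwise let $s=s(1)$ and $\gamma=\Gamma\,(\sum_if(s_i)-N/2)$, so that
\begin{equation}\label{eq:equil}
s=\varphi-G^0f(s)-\gamma\mathbf 1 .
\end{equation}
The entries of $\varphi-G^0f(s)$ are bounded by $2K^3$. If $\sum_if(s_i)\ge N/2+1/2$, then $\gamma\ge K^5/2$ and all $s_i$ are negative, which is a contradiction. By symmetry, $|\sum_if(s_i)-N/2|<1/2$.

Let $\mu$ be the computed value of $f(s)$, with $\mu_i$ replaced by $1$ where the computed $s_i$ exceeds $B=8\log K$, and by $0$ where it is below $-B$. Then $\norm{\mu-f(s)}_1\le1/2$. Put $i$ in $S_1$ if the integer part of the partial sums of $\mu$, in the order of the index set, increases at $i$. An index with $\mu_i=1$ is always selected, and one with $\mu_i=0$ never is. Therefore
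\begin{equation}\label{eq:signs}
s_i\ge-B-1\quad(i\in S_1),\qquad s_i\le B+1\quad(i\in S_2).
\end{equation}
The vector $y=\mathbf 1_{S_1}-f(s)$ has entries bounded by $1$ and partial sums bounded by $2$. This gives the claim on the cardinalities. By \eqref{eq:rho} and \eqref{eq:equil},
\[
\rho_i=s_i+\gamma-(G^0y)_i+\bigO(\log K).
\]
In view of \eqref{eq:signs}, it remains to show that $(G^0y)_i=\bigO(\ell^4)$.

Fix $i$, and let $x=\re\lambda_i$ and $x_j=\re z_j$. The sequence
\[
a_j=-\log\max\{|\lambda_i-x_j|,K^{-4}\}
\]
is unimodal in $j$ and bounded by $4\log K$. Summation by parts gives $\sum_ja_jy_j=\bigO(\log K)$.

Put $\theta_j=|\lambda_j-x_j|/(|\lambda_j-x|+K^{-2})$. By Lemma~\ref{lem:geom}, $\sum_j\theta_j=\bigO(\ell^3)$. Suppose that $\theta_j\le1/8$ and $|\lambda_j-x|\ge K^{-2}$. Then
\[
|\lambda_j-x_j|\le2\theta_j|\lambda_j-x|,\qquad |\lambda_i-x_j|\ge|x-x_j|\ge\tfrac34|\lambda_j-x|,
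\]
and so $|G^0_{ij}-a_j|\le4\theta_j$. There are $\bigO(\ell^3)$ other indices, and for each of them the difference is $\bigO(\log K)$. Hence $\sum_j|G^0_{ij}-a_j|=\bigO(\ell^4)$.
\end{proof}

\subsection{Passing to the eigenvector basis}\label{sec:eig}

It remains to compute the data of the first subproblem. We locate the eigenvalues by local polynomial approximation, as Moroz \cite{moroz} does for polynomials, using multipole expansions \cite{cgr} to obtain the approximants.

\begin{lemma}\label{lem:eig}
Let $F=D=\dg(\xi_j)$. After a diagonal perturbation of norm at most $n2^{-t}$, one can compute fast points $z_i$ satisfying \eqref{eq:points}, and a HODLR approximation of $X$ with error $K^{\bigO(1)}2^{-t}$. The matrix $X$ is $(k+1)r_0$-compressible.
\end{lemma}

\begin{proof}
Sort the $\xi_j$ and add $j2^{-t}$ to the $j$th. This changes $\lambda_i$ and $P_i$ by $K^{\bigO(1)}2^{-t}$, so we may work with the perturbed matrix.

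Subdivide the square $[-4,4]^2$ dyadically until, for each cell with center $z_0$ and side $a$, the disc $|z-z_0|\le8a$ contains at most one $\xi_j$. There are $\bigO(t)$ levels and $\bigO(nt)$ cells. For a given cell, let $\tilde g(z)=(z-\xi_j)g(z)$ if there is such a $\xi_j$, and $\tilde g=g$ otherwise. On $|z-z_0|\le4a$ this function is analytic, and its zeros are the eigenvalues in that disc.

Let $\eta=2^{-3t}$. At the points of this disc with $\dist(z,\Lambda)\ge\eta$ we have $|\tilde g(z)|\ge2^{-\bigO(kt)}$. This follows from \eqref{eq:g}, unless $|z-\xi_j|<\eta/4$. In that case it follows from \eqref{eq:g} on the circle of radius $\eta/4$ about $\xi_j$ and the minimum modulus principle.

Denote the rows of $U,V$ by $u_l,v_l$, and let $\Sigma(z)=\sum_lv_l^*u_l/(z-\xi_l)$, with the sum taken over $|\xi_l-z_0|>8a$. In the two cases above, $\tilde g$ equals
\[
\det\begin{bmatrix}I-\Sigma(z)&v_j^*\\ u_j&z-\xi_j\end{bmatrix}
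\qquad\text{or}\qquad\det(I-\Sigma(z)).
\]
Replace $\Sigma$ by its Taylor polynomial at $z_0$, of degree $\bigO(kt)$. This gives a polynomial whose distance from $\tilde g$ on the disc is smaller than the lower bound above. The Taylor coefficients for all cells are computed fast. Indeed, the poles of each $\Sigma$ fall into $\bigO(t)$ dyadic intervals well separated from the disc, and the multipole moments of the nonempty dyadic intervals are computed once.

Every zero of this polynomial in the disc is within $\eta$ of an eigenvalue. By Rouch\'e's theorem, every eigenvalue in the cell is within $\eta$ of such a zero. The zeros are found with $\ell^{\bigO(1)}$ bit operations per cell \cite{pan}. After merging duplicates, we know each $\lambda_i$ within $2\eta$. Move this approximation away from the real axis by $2^{-t}$, and call the result $z_i$.

The spectral decomposition of the resolvent gives
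\[
(z_i-\lambda_i)(z_iI-A)^{-1}b=P_ib+\bigO(K^32^{-t}).
\]
Furthermore,
\begin{align*}
(z_iI-A)^{-1}b&=(z_iI-D)^{-1}(b+Uy_i),\\
y_i&=\big(I-V^*(z_iI-D)^{-1}U\big)^{-1}V^*(z_iI-D)^{-1}b .
\end{align*}
The inverse of order $k$ equals $I+V^*(z_iI-A)^{-1}U$, so it has norm $2^{\bigO(t)}$. All the $y_i$ are thus computed fast by Lemma~\ref{lem:kernel}, with $\bigO(t)$ places. Since $y_i=V^*(z_iI-A)^{-1}b$, we have $\norm{(z_i-\lambda_i)y_i}\le2K$. Hence $X$ is, within the stated error, a sum of $k+1$ copies of the matrix $[1/(z_i-\xi_j)]_{ji}$, with row and column scalings bounded by $2K$. Lemma~\ref{lem:kernel} completes the proof.
\end{proof}

A general $F$ is diagonalized by Cuppen's method \cite{cuppen,ge}. We need an elementary inequality. Let $0<\delta\le1$, let $D$ be diagonal with entries at mutual distance at least $\delta$, and let $\norm{a}\le1$ with $|a_j|\ge\delta$ for all $j$. Then, for every row vector $y$ and every $\lambda\in\C$,
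\begin{equation}\label{eq:control}
\norm{y}\le4\delta^{-2}\big(\norm{y(D-\lambda I)}+|ya|\big).
\end{equation}
Indeed, remove from $y$ the entry for which $D_{jj}$ is closest to $\lambda$. The remaining vector $y'$ has norm at most $2\norm{y(D-\lambda I)}/\delta$, and the removed entry has modulus at most $(|ya|+\norm{y'})/\delta$.

\begin{lemma}\label{lem:herm}
For any $F$ as in Assumption~\ref{ass:data}, one can compute fast a real diagonal $D$ such that $\norm{F-WDW^*}\le2^{-t}$ for a unitary $W$. The matrices $W$ and $W^*$ can be applied fast to unit vectors, with error $2^{-t}$. No regularity is required.
\end{lemma}

\begin{proof}
The matrix $F$ is the direct sum of its two diagonal blocks plus $2k$ terms of the form $\pm aa^*$. Treat the blocks recursively and concurrently, and then add these terms one at a time. After scaling, each addition asks for the eigenvectors of a matrix $D\pm aa^*$ with $\norm{D},\norm{a}\le1/2$.

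Perturb $D$ and $a$ by at most $n\delta$, where $\delta=2^{-2t}$, so that \eqref{eq:control} applies. A unit left eigenvector $y$ then satisfies $|ya|\ge\delta^2/8$. Applying \eqref{eq:control} to a combination $y$ of two eigenvectors with $ya=0$ shows that the eigenvalues are at least $\delta^2/4$ apart. Hence $(D\pm aa^*,a)$ is $K'$-regular with $\log K'=\bigO(t)$. Lemma~\ref{lem:eig}, with this parameter and a precision $t^{\bigO(1)}$, gives the eigenvectors, which we normalize.

The exact eigenvector matrices of the perturbed problems are unitary, so the errors of the $\bigO(kn)$ additions simply add up. The matrix $W$ is a product of $\bigO(k\log n)$ block diagonal factors, each of which is applied fast.
\end{proof}

\section{Stability analysis}\label{sec:stab}

We first bound the forward error for regular data. We then show that a small random perturbation, which preserves the structure, makes any data regular.

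\subsection{Forward accuracy for regular data}

\begin{theorem}\label{thm:forward}
Let $(A,b)$ satisfy Assumption~\ref{ass:data} and be $K$-regular, with $K\ge n,k,m$. Let $c$ be given in one of the following ways:
\begin{enumerate}[(i)]
\item $c_i=\prod_{j=1}^m(\lambda_i-\sigma_j)$, for $m\ge0$ given shifts with $|\sigma_j|\le K$ and $\dist(\sigma_j,\Lambda)\ge K^{-1}$;
\item $A=F$ is diagonal, $m=0$, and the numbers $\log c_i$ are given, with $|\log c_i|\le K$.
\end{enumerate}
Then there is a unitary $Q$, with $Qe_1$ parallel to $\sum_ic_iP_ib$ and $Q^*AQ$ upper Hessenberg, for which a deterministic algorithm computes the generators of $Q^*AQ$ with error at most $K^{-1}$. The algorithm uses
\[
(n+m)\,(k\log K)^{\bigO(1)}
\]
bit operations and has depth $(k\log K)^{\bigO(1)}$. Afterwards, $Q$ and $Q^*$ can be applied fast to any unit vector, with error at most $K^{-1}$.
\end{theorem}

\begin{proof}
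By Lemmas~\ref{lem:herm} and~\ref{lem:eig}, we obtain the eigenvalues and $W^*X$ with negligible error. Lemma~\ref{lem:hodlr} then gives $M=X^*X$, which is $2(k+1)r_0$-compressible and satisfies $\norm{M^{\pm1}}\le K^6$.

In case (i), the sums $\sum_j\log(\lambda_i-\sigma_j)$ are evaluated by multipole expansions on a quadtree of depth $\bigO(\log K)$ \cite{cgr}. Each eigenvalue interacts with $\bigO(\log K)$ boxes. The errors in the eigenvalues are amplified by at most $2mK$.

Run Algorithm~\ref{alg:red}. We compare it with the exact recursion of Lemma~\ref{lem:split}, started from the exact data and using the same partitions. The logarithms of $c_i\omega(\lambda_i)$ and $c_j\omega'(\lambda_j)$ require one product with the logarithmic matrix of Lemma~\ref{lem:kernel}. Their errors add up over the levels. Along a branch of the recursion, each $c_i$ is multiplied by fewer than $n$ differences of eigenvalues, so $|\varphi_i|\le K^3$ throughout.

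Proposition~\ref{prop:pivots} therefore applies to every subproblem. The recursion has $\bigO(\log n)$ levels, and $\norm{C}\le e^{\bigO(\ell^4)}$ always. By Lemma~\ref{lem:split}, all the exact Gram matrices satisfy
\begin{equation}\label{eq:cond}
\norm{M^{\pm1}}\le e^{\bigO(\ell^4\log n)} .
\end{equation}

To form $C$, let $\gamma=\min_{j\in S_1}\rho_j$. Scale the rows of the Cauchy matrix by $e^{-\gamma}c_i\omega(\lambda_i)$ and its columns by $e^{\gamma}/(c_j\omega'(\lambda_j))$. Both scalings are moderate, and are obtained from their logarithms with negligible absolute error. Thus $C$, $Z$ and $Y$ are $r_0$-compressible and are computed with negligible error.

In each formula of \eqref{eq:M}, the matrix $M$ occurs only once. By \eqref{eq:ranks}, if $M$ is $r$-compressible, then $M_1$ and $M_2$ are $(r+2r_0)$-compressible. We truncate to these ranks, which never exceed $\bigO((k+\log n)r_0)$.

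A subproblem requires a bounded number of operations of Lemma~\ref{lem:hodlr} on Gram matrices, all subject to \eqref{eq:cond}. Hence the errors, and the tolerances in the definition of compressibility, grow by a fixed moderate factor per level, and remain negligible. The sets $S$ on one level are disjoint, so the whole recursion is fast. For the same reasons, \eqref{eq:Q} and \eqref{eq:R} allow us to apply $Q^*$ and its adjoint fast, with negligible error.

In particular, we obtain $\tilde U$ and $\tilde V$, and we can apply $H=Q^*AQ$ to a vector. The part \eqref{eq:upper} of $H$ can be applied by prefix sums. Subtracting it, we can apply the tridiagonal part of $H$. Its entries are read off from its products with the indicator vectors of the three residue classes modulo~$3$.

All errors are at most $2^{-t}2^{\ell^{\bigO(1)}}$, with an exponent independent of $t$. They are below $K^{-1}$ when $t$ is a sufficiently large fixed power of $\ell$.
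\end{proof}

\subsection{Mixed stability for arbitrary data}

Regularizing an eigenvalue problem by a random perturbation is the approach of \cite{bgks}. A dense perturbation would destroy the structure, so we randomize only $V$ and $b$. The bound on the gaps below is an estimate of Minami type, proved by the resampling argument of \cite{cgk}.

\begin{theorem}\label{thm:mixed}
Let $A,b$ satisfy Assumption~\ref{ass:data} with $\norm{b}=1$, and let $0<\varepsilon<1/2$. There is a randomized algorithm, using $n(k\log(n/\varepsilon))^{\bigO(1)}$ bit operations and depth $(k\log(n/\varepsilon))^{\bigO(1)}$, with the following property. With probability at least $1-\varepsilon$, its output is within $\varepsilon$ of the generators of an upper Hessenberg matrix
\[
Q^*\big(F+\delta F+(U+\delta U)(V+\delta V)^*\big)Q,
\]
where $Q$ is unitary, $Qe_1$ is parallel to $b+\delta b$, the matrix $\delta F$ is Hermitian, and
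$\norm{\delta F},\norm{\delta U},\norm{\delta V},\norm{\delta b}\le\varepsilon$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:herm} we may assume that $F=D$ is diagonal. Let $\delta=\varepsilon/(10nk)$. Perturb $D$ so that its entries are $\delta$ apart, and the first column of $U$ so that its entries have modulus at least $\delta$. Add to the entries of $V^*$ independent random variables $\zeta_{lj}$, uniform on the disc of radius $\delta$. We keep the names $A,D,U,V$.

The eigenvalues are almost surely simple, because the discriminant is a polynomial in the entries of $V^*$ that does not vanish at $V=0$. A left eigenvector satisfies $y(D-\lambda I)=-yUV^*$. By \eqref{eq:control}, $\norm{y}=\bigO(\delta^{-2})\norm{yU}$, and therefore
\begin{equation}\label{eq:PU}
1\le\norm{P_\lambda}^2\le\bigO(\delta^{-4})\sum_{j,l}|(P_\lambda U)_{jl}|^2 .
\end{equation}

Fix all the random variables except $\zeta_{lj}$. We have $\partial\lambda/\partial\zeta_{lj}=(P_\lambda U)_{jl}$. Since $\det(zI-A)$ is affine in $\zeta_{lj}$, all but finitely many points $z$ are eigenvalues for at most one value of $\zeta_{lj}$. The change of variables from $\zeta_{lj}$ to $\lambda$ gives, for every Borel set $\Omega\subset\C$,
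\begin{equation}\label{eq:area}
\mathbb E_{\zeta_{lj}}\sum_{\lambda\in\Omega}|(P_\lambda U)_{jl}|^2\le\frac{\operatorname{area}(\Omega)}{\pi\delta^2}.
\end{equation}
Put $\alpha=nk\delta^{-6}$. By \eqref{eq:PU} and \eqref{eq:area},
$\mathbb E\sum_{\lambda\in\Omega}\norm{P_\lambda}^2=\bigO(\alpha)\operatorname{area}(\Omega)$.
The spectrum lies in a fixed disc, so all projectors have norm at most $\kappa$ except with probability $\bigO(\alpha/\kappa^2)$. Since $1/|z-\lambda|$ is locally integrable, we also have
\begin{equation}\label{eq:Eres}
\mathbb E\norm{(zI-A)^{-1}}\le\mathbb E\sum_\lambda\frac{\norm{P_\lambda}^2}{|z-\lambda|}=\bigO(\alpha),\qquad z\in\C .
\end{equation}

Let $\Omega$ be a disc with center $z$ and radius $h$. Let $\mathcal B$ be the event that $\Omega$ contains two eigenvalues whose projectors have norm at most $\kappa$. Let $A^{lj}$ be obtained from $A$ by replacing $\zeta_{lj}$ with an independent copy, and let $\mathcal E_{lj}$ be the event that $zI-A^{lj}$ has a singular value at most $2h\kappa$. This event does not depend on $\zeta_{lj}$, and has probability $\bigO(\alpha h\kappa)$ by \eqref{eq:Eres}.

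On $\mathcal B$, the matrix $zI-A$ has norm at most $2h\kappa$ on a two-dimensional subspace. Since $A^{lj}-A$ has rank at most one, $\mathcal B\subseteq\mathcal E_{lj}$ for all $l,j$. By \eqref{eq:PU} and \eqref{eq:area},
\[
\mathbb P(\mathcal B)\le\bigO(\delta^{-4})\sum_{j,l}\mathbb E\Big[\mathbf 1_{\mathcal E_{lj}}\sum_{\lambda\in\Omega}|(P_\lambda U)_{jl}|^2\Big]=\bigO(\alpha^2\kappa h^3).
\]
There is a fixed family of $\bigO(h^{-2})$ such discs, one of which contains any two eigenvalues at distance at most $h/2$. Hence, except with probability $\bigO(\alpha/\kappa^2+\alpha^2\kappa h)$, the projectors are bounded by $\kappa$ and the gaps exceed $h/2$. Suitable fixed powers $\kappa$ and $1/h$ of $nk/\varepsilon$, up to constants, make this probability at most $\varepsilon/2$.

Finally, take $\delta b$ uniform in the ball of radius $\varepsilon$, independently of the rest. For a unit left eigenvector $y$ we have $\norm{P_\lambda(b+\delta b)}\ge|y(b+\delta b)|$, and $y\,\delta b$ has density at most $n/(\pi\varepsilon^2)$. All these norms thus exceed $\varepsilon^2/(2n)$, except with probability at most $\varepsilon/2$.

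The perturbed pair is $K$-regular with $K=(nk/\varepsilon)^{\bigO(1)}$, and we apply Theorem~\ref{thm:forward} with no shifts. The random variables need to be sampled only to the precision that the algorithm reads.
\end{proof}

\section{Colleague matrices and orthogonal polynomials}\label{sec:appl}

\subsection{Parallel QR sweeps}

Let $p=\sum_{j=0}^np_jT_j$ with $p_n=1$, and let $\norm{p}$ be the norm of its coefficient vector. In the scaling of \cite{cr}, the colleague matrix is $A_p=F+e_1v^*$ with $\norm{v}\le\norm{p}$, where $F$ is the symmetric tridiagonal matrix associated with $T_n$.

\begin{corollary}\label{cor:sweeps}
Suppose that $n$, $m$, $\norm{p}$ and the eigenvalue condition numbers of $A_p$ are at most $K$, and that the roots of $p$ are at least $K^{-1}$ apart. Let $\sigma_1,\dots,\sigma_m$ be given shifts, of modulus at most $K$ and at distance at least $K^{-1}$ from the roots. Consider the matrix produced from $A_p$ by $m$ exact QR sweeps with these shifts. Up to a diagonal unitary similarity, its generators can be computed with error $K^{-1}$, deterministically, in $(n+m)(\log K)^{\bigO(1)}$ bit operations and depth $(\log K)^{\bigO(1)}$.
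\end{corollary}

\begin{proof}
The eigenvalues of $F$ are $\cos\theta_j$ with $\theta_j=(2j-1)\pi/(2n)$, and are at least $n^{-2}$ apart. The first components of its unit eigenvectors have modulus $\sqrt{2/n}\,\sin\theta_j\ge n^{-2}$. A unit left eigenvector $y$ of $A_p$ satisfies $y(F-\lambda I)=-y_1v^*$. Applying \eqref{eq:control} in the eigenvector basis of $F$ gives $1\le4n^4(1+K)|y_1|$, so $\norm{P_ie_1}\ge K^{-\bigO(1)}$.

After division by $K$, Theorem~\ref{thm:forward}(i) applies with $b=e_1$ and a fixed power of $K$. The starting vector is $\prod_j(A_p-\sigma_jI)e_1$, which is cyclic for $A_p$. By the implicit Q theorem, the Hessenberg form is the QR iterate up to a diagonal unitary similarity.
\end{proof}

For $m=n$, this replaces quadratic work and linear depth by nearly linear work and polylogarithmic depth. The bound concerns the forward error, although the matrix $\prod_j(A_p-\sigma_jI)$ may be exponentially ill-conditioned.

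\subsection{Aggressive early deflation}

After the converged eigenvalues have been removed, the structured AED of \cite[section~2.2]{cr} is left with an upper triangular matrix $T=F+uv^*$ of order $j$ and a spike $x\in\C^j$. It needs a unitary $Q$ such that $Q^*x$ is a multiple of $e_1$ and $Q^*TQ$ is upper Hessenberg.

The strictly lower triangular part of $F$ is that of $-uv^*$, so Assumption~\ref{ass:data} holds with $k=1$ after scaling. Theorem~\ref{thm:mixed}, with $b=x/\norm{x}$, performs this step in $j(\log(j/\varepsilon))^{\bigO(1)}$ bit operations, with probability at least $1-\varepsilon$. The errors are $\bigO(\varepsilon)(\norm{F}+\norm{u}\norm{v})$ in the block and $\bigO(\varepsilon)\norm{x}$ in the spike. No assumption on the eigenvalues of $T$ is needed.

\subsection{Jacobi matrices from spectral data}

\begin{corollary}\label{cor:jacobi}
Let $\xi_1,\dots,\xi_n\in[-1,1]$ be at least $K^{-1}$ apart, with $K\ge n$. Let positive weights $w_i$ be given through their logarithms, with $|\log w_i|\le K$. Then the $n\times n$ Jacobi matrix of the measure $\sum_iw_i\delta_{\xi_i}$ can be computed with absolute error $K^{-1}$, deterministically, in $n(\log K)^{\bigO(1)}$ bit operations and depth $(\log K)^{\bigO(1)}$.

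Within the same bounds, for any $d\le n$, one can project a unit vector orthogonally onto $\{(\sqrt{w_i}\,\pi(\xi_i))_i:\deg\pi<d\}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:forward}(ii) with $A=\dg(\xi_i)$, $b=n^{-1/2}\mathbf 1$ and $c_i=\sqrt{w_i}$. Up to unimodular factors, the columns of $Q$ are the weighted values of the orthonormal polynomials. The Jacobi matrix is therefore obtained from $Q^*AQ$ by replacing the off-diagonal entries with their moduli. The projector is $Q\dg(I_d,0)Q^*$.
\end{proof}

The second statement solves weighted polynomial least squares problems of any degree, with accuracy measured in the weighted norm.

\begin{remark}
No exact reduction by rotations on adjacent rows can have this cost. In Corollary~\ref{cor:jacobi}, the block of $Q$ in the first $j$ columns and the last $n-j$ rows is a scaled Vandermonde matrix times an invertible matrix. Its rank is $\min\{j,n-j\}$. For a product of rotations on adjacent rows, this rank is at most the number of rotations acting on rows $j$ and $j+1$. At least $\lfloor n^2/4\rfloor$ rotations are thus required.
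\end{remark}

\section{Conclusions}

A Hessenberg form of a rank-structured Hermitian plus low rank matrix can be computed at a cost that, for fixed rank, exceeds the size of its generators only by a polylogarithmic factor. The algorithm is deterministic and forward accurate for regular data, and randomized and mixed stable in general. Its central step selects interpolation nodes by following a logarithmic equilibrium problem as the temperature decreases.

Three questions remain open. The first is whether a nearly linear algorithm exists with $\bigO(\log(n/\varepsilon))$ bits of precision. The second is whether the lower bound on $\norm{P_ie_1}$ can be dropped when the input is already in Hessenberg form; it holds automatically for colleague matrices, but fails for matrices with localized eigenvectors. The third is whether similar bounds hold for QR sweeps whose shifts are chosen adaptively.

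\end{document}
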